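# Linear Speed-up for Any Number of Clients in Streaming Federated Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming federated learning, $M$ clients observe independent Markov chains and seek an $\epsilon$-stationary point of their average non-convex risk. Huynh, Egan, Neglia and Gorce bound the number of samples per client by $O(C_\infty L\Delta\sigma^2/(\nu_{ps}M\epsilon^4))$. Their constant $C_\infty$ is a product over the clients and typically grows exponentially in $M$. Under weaker assumptions, we replace $C_\infty/\nu_{ps}$ by the *average* mixing time of the clients, up to a logarithm. The largest mixing time is paid only once, as an additive warm-up. For mean-square smooth losses we also improve $\epsilon^{-4}$ to $\epsilon^{-3}$. Both results allow arbitrary heterogeneity and use the optimal number of communication rounds, and we prove lower bounds that match them up to logarithms. Our algorithms store logarithmically many samples per client. Some storage is necessary: every algorithm that discards its samples after each round needs a mixing time per descent step, however large $M$ is.

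## 1 Introduction

Sensors and wearable devices produce data continuously, and consecutive readings are dependent. Federated learning (FL) promises a *linear speed-up* for such devices: with $M$ of them, each should need to observe its stream for only a fraction $1/M$ of the time.

Huynh et al. [1] studied this promise for Markovian streams and smooth non-convex losses. For Minibatch SGD and Local SGD with momentum, run for $T$ rounds of $K$ samples, their main bound is
$$
\mathbb E\|\nabla F(\hat w)\|^2=O\Big(\frac{L\Delta}{T}+\frac{C_\infty\sigma^2}{\nu_{ps}MK}\Big).\tag{1}
$$
Here $\nu_{ps}$ is the pseudo spectral gap of the joint chain of all clients, and $C_\infty$ bounds its transition density. For $M$ copies of any chain that is not i.i.d., $C_\infty$ is exponential in $M$. So (1) eventually gets worse as clients join. One can remove $C_\infty$ by letting the chains mix after each update, but that waiting time does not shrink with $M$.

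This leaves a basic question: *does the linear speed-up persist for every number of clients?* We show that it does if clients may keep a few samples between rounds, and that it fails otherwise. Our contributions are as follows.

(i) *Speed-up without saturation.* We replace $C_\infty/\nu_{ps}$ in (1) by the average mixing time times a logarithm. This holds for all $M$ and $K$, even when a round is far shorter than a mixing time (Theorem 1).

(ii) *A faster rate for smooth losses.* Under a condition weaker than the sample-wise smoothness of [1], the noise term decays as $1/(MK)^2$ (Theorem 2).

(iii) *Optimality and the need for memory.* No algorithm that follows the protocol of [1] can achieve (i) (Theorem 3). Our sample and communication complexities are minimax optimal up to logarithms, for every profile of mixing times and all small enough $\epsilon$ (Theorem 4).

## 2 Related Works

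For a single chain with mixing time $\tau$, SGD-type methods need $\tilde O(\tau\epsilon^{-4})$ samples [2, 3, 4]. Variance reduction improves the dependence on $\epsilon$. MaC-SPIDER, as reported in [5], needs $O(\tau\pi_{\min}^{-1/2}\epsilon^{-3})$ samples, where $\pi_{\min}$ is the smallest stationary probability, and comes with a lower bound in terms of a hitting time. For a joint chain of $M$ clients, $\pi_{\min}$ is exponentially small. Peng [5] obtains $\tilde O(\tau^{5/2}\epsilon^{-3}+\tau^5\epsilon^{-2})$ for a constrained problem.

In FL, results other than [1] mostly concern linear or strongly monotone stochastic approximation [6, 7], with bounds that scale with the slowest chain. An average over clients does appear in the work of Tyurin and Richtárik [8] on i.i.d. data with unequal computation times. There the slowest worker is still paid for at every step.

Our algorithms use several known ideas. Thinning a chain is classical and is used in [6, 9]. Sample buffers are studied in [9, 10] for least squares and variational inequalities. Control variates for client sampling go back to SCAFFOLD [11]. Our momentum step is STORM [12], used in i.i.d. FL in [13], and our clipped tracker resembles Clip21 [14]. The new step is to combine a permanently stored sample with a randomly depleted reserve of fresh ones.

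Our lower bounds build on the chain functions, frontier gates and random rotations of [15, 16]. Alternating the links of a chain between clients is due to [17], and the resulting bound on rounds is essentially known [18]. The idea that an iterate betrays the samples that produced it comes from adaptive data analysis [19] and from lower bounds for full-batch methods [20]. The bounds of [16] count gradient evaluations, so they do not apply when a sample can be evaluated repeatedly.

## 3 Problem Setup

### 3.1 Streaming Federated Learning

Client $m\in[M]$ has risk $F_m(w)=\mathbb E_{x\sim\pi_m}f_m(w;x)$ on $\mathbb R^d$, and $F=\frac1M\sum_mF_m$. The initial point satisfies $F(w_0)-\inf F\le\Delta$.

An algorithm runs for $T$ rounds. In each round, every client receives the next non-empty block of its stream. It evaluates values and gradients of $f_m(\cdot;x)$, at adaptively chosen points, for samples $x$ that it holds. The round ends with an exchange of arbitrary messages. Algorithms may be randomized, and their number of evaluations may have any finite bound independent of $d$. The *sample complexity* $N\ge T$ is the length of stream observed by each client, including discarded samples.

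An algorithm is *flushing* if all blocks have the same length $K$ and a sample can be evaluated only in the round in which it arrives. It may remember all past values and gradients. The three algorithms in [1] are flushing.

An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$.

### 3.2 Markovian Data Streams

**Assumption 1.** The streams are independent Markov chains with kernels $P_m$, stationary laws $\pi_m$ and arbitrary initial laws. For known integers $\tau_m\ge1$, we have $\sup_x\|P_m^{\tau_m}(x,\cdot)-\pi_m\|_{\rm TV}\le1/4$.

Write $\bar\tau=\frac1M\sum_m\tau_m$ and $\tau_{\max}=\max_m\tau_m$. Let $C_m=\sup_x\|dP_m(x,\cdot)/d\pi_m\|_\infty$. The constant $C_\infty$ of [1] is the same quantity for the product kernel. Assumption 1 holds whenever (1) is finite.

**Proposition 1.** *If $C_\infty<\infty$ and $\nu_{ps}>0$, then $C_\infty=\prod_mC_m$, and Assumption 1 holds with $\tau_m\le(5+\ln C_m)/\nu_{ps}$. In particular,*
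$$\bar\tau\le\frac{5+M^{-1}\ln C_\infty}{\nu_{ps}}.$$

The proof is in Appendix A.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 2.** We have $\mathbb E_{\pi_m}\nabla f_m(w;x)=\nabla F_m(w)$. Moreover $\|\nabla f_m(w;x)-\nabla F_m(w)\|\le s_m(x)$ for all $w,x$, where $\mathbb E_{\pi_m}s_m^2\le\sigma^2$.

**Assumption 3.** For all $w,w'$, $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$.

**Assumption 4.** For all $m,w,w'$, $\mathbb E_{\pi_m}\|\nabla f_m(w;x)-\nabla f_m(w';x)\|^2\le L^2\|w-w'\|^2$.

Let $\mathcal E_1$ be the class defined by Assumptions 1–3, and let $\mathcal E_2\subset\mathcal E_1$ be the class defined by Assumptions 1, 2 and 4. Neither restricts heterogeneity.

The class $\mathcal F_1$ of [1] requires in addition that $s_m\equiv\sigma$ and $C_\infty<\infty$. Their class $\mathcal F_2$ also requires every sample loss to be $L$-smooth, which we read, as their proofs do, as having an $L$-Lipschitz gradient. Thus $\mathcal F_i\subset\mathcal E_i$.

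Throughout, $c$ and $C$ denote positive absolute constants, and
$$R=L\Delta/\epsilon^2,\qquad\kappa=\sigma/\epsilon.$$

### 4.2 Anchored SGD

Once a sample has influenced the model, its neighbours in the stream give biased gradients. Fresh samples are therefore scarce, and for large $M$ only a few clients should spend one in a given round. Heterogeneity, however, forces every client to report in every round.

To meet both demands, each client reports the gradient of one old sample, its *anchor*. The model may overfit the anchors, but Assumption 2 bounds their error at every point. A few fresh samples then correct that error without bias.

**Algorithm 1 (Anchored SGD).** Round $0$ has $K_0$ time steps after a warm-up, and round $t\ge1$ has $K_t=K$ steps. Put $N_1=K_0+K(T-1)$. Fix an integer $\ell\ge10\log_2(2MN_1)$, and let $p_m=1/(2\ell\tau_m)$.

*Warm-up.* This lasts $\ell(\ell+1)\tau_{\max}$ steps and needs no communication. Client $m$ stores its samples at times $\ell\tau_m,2\ell\tau_m,\dots,(\ell+1)\ell\tau_m$. The first is its anchor $\tilde x_m$. The others fill a *reserve* of capacity $\ell$.

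*Round $t=0,\dots,T-1$.*

1. Client $m$ sets $a_{m,t}=\nabla f_m(w_t;\tilde x_m)$.
2. At each time step, it first adds the arriving sample to the reserve if the time is a multiple of $\ell\tau_m$ and there is room. It then tosses a coin of bias $p_m$. On heads it removes the oldest sample in the reserve, if there is one, and *spends* it.
3. It sends $g_{m,t}(t)$, accumulated online, where
$$g_{m,t}(s)=a_{m,s}+\frac1{K_tp_m}\sum_{x\text{ spent in round }t}\big(\nabla f_m(w_s;x)-a_{m,s}\big).$$
4. With $g_t(s)=\frac1M\sum_mg_{m,t}(s)$, the server sets $v_t=g_t(t)$ and $w_{t+1}=w_t-v_t/(2L)$.

*Output.* Draw $t$ uniformly from $\{0,\dots,T-1\}$. Return $w_t$ if $\|w_t-w_0\|\le T\sqrt{2\Delta/L}$, and $w_0$ otherwise.

**Theorem 1.** *On $\mathcal E_1$, for all $M,K,T\ge1$, Algorithm 1 with $K_0=K$ satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{5L\Delta}T+\frac{4\ell\bar\tau\sigma^2}{MK}.$$

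**Corollary 1.** *For $R,\kappa\ge1$, Algorithm 1 is $\epsilon$-accurate on $\mathcal E_1$ with $\ell=O(\log(2MR\kappa\bar\tau))$, $T=O(R)$ and*
$$N=O\Big(R+\ell^2\tau_{\max}+\frac{\ell\bar\tau R\kappa^2}M\Big).$$

### 4.3 Anchored SGD with Momentum

**Algorithm 2** changes two steps of Algorithm 1 for $t\ge1$. In step 1, $a_{m,t}$ is the projection of $\nabla f_m(w_t;\tilde x_m)$ onto the ball with centre $a_{m,t-1}$ and radius $2L\|w_t-w_{t-1}\|$. In step 4, with clients also sending $g_{m,t}(t-1)$,
$$v_t=g_t(t)+(1-\beta)\big(v_{t-1}-g_t(t-1)\big).$$
The projection is needed because Assumption 4 does not control the anchor's gradient at points that depend on the anchor.

**Theorem 2.** *On $\mathcal E_2$, if $\beta=36\ell\bar\tau/(MK)\le1$, Algorithm 2 satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{5L\Delta}T+\frac{20\ell\bar\tau\sigma^2}{MK_0}+1440\Big(\frac{\ell\bar\tau\sigma}{MK}\Big)^2.$$

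**Corollary 2.** *For $R,\kappa\ge1$, Algorithm 2 is $\epsilon$-accurate on $\mathcal E_2$ with $\ell$ as above, $T=O(R)$ and*
$$N=O\Big(R+\ell^2\tau_{\max}+\frac{\ell\bar\tau(R\kappa+\kappa^2)}M\Big).$$

These four statements are proved in Appendix C.

### 4.4 Lower Bounds

**Theorem 3.** *Let $M\ge2$ and $R,\kappa\ge C$. Suppose a flushing algorithm is $\epsilon$-accurate on all instances of $\mathcal F_1$ with $\tau_1=\dots=\tau_M=\tau$. Then $N\ge c\tau R$. This holds even for stationary streams on finite state spaces.*

**Theorem 4.** *Fix $M\ge2$ and any $\tau_1,\dots,\tau_M$. Let $R\ge C$ and $\kappa\ge C\tau_{\max}/\bar\tau$. Every algorithm that is $\epsilon$-accurate on $\mathcal E_1$ or on $\mathcal E_2$, even with unlimited memory, has $T\ge cR$. It also has, respectively,*
$$N\ge c\Big(R+\tau_{\max}+\frac{\bar\tau R\kappa^2}M\Big)\qquad\text{or}\qquad N\ge c\Big(R+\tau_{\max}+\frac{\bar\tau(R\kappa+\kappa^2)}M\Big).$$

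Both theorems are proved in Appendix D. The next result, proved in Appendix C, shows that Theorem 3 is tight and that two stored samples already escape it.

**Proposition 2.** *Let $R,\kappa\ge1$. On $\mathcal E_1$, $\epsilon$-accuracy with $T=O(R)$ is achieved*

*(a) by a flushing algorithm with $N=\tilde O(\tau R+\tau R\kappa^2/M)$, if all $\tau_m=\tau$;*

*(b) by an algorithm that stores two samples per client, with $N=\tilde O(R+\tau_{\max}+\bar\tau R\kappa^3/M)$, if $M\ge4\kappa$.*

### 4.5 Discussion

**Impact of Markovian data.** For identical kernels, (1) carries the factor $C_1^M/\nu_{ps}$. Theorem 1 carries at most $\ell(5+\ln C_1)/\nu_{ps}$.

**Impact of heterogeneity.** Differences between the client objectives cost nothing. Differences between the mixing times enter through their average, apart from one warm-up.

**Impact of the number of clients.** For equal mixing times, the best flushing algorithm on $\mathcal E_1$ needs $\tilde\Theta(\tau R+\tau R\kappa^2/M)$ samples. Its speed-up stops at $M\approx\kappa^2$. With memory, the speed-up continues until $N=\tilde\Theta(R+\tau)$. For large $M$, a few stored samples therefore turn the product $\tau R$ into the sum $\tau+R$. No sharper analysis of the algorithms in [1] could give Theorem 1.

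## 5 Conclusion

We determined the sample and communication complexity of streaming FL on $\mathcal E_1$ and $\mathcal E_2$ up to logarithms. The linear speed-up survives Markovian sampling for any number of heterogeneous clients, provided that they carry a few samples from one round to the next.

## Appendix A. Markov Chain Preliminaries

We use the standard consequence of Assumption 1 that
$$\sup_x\|P_m^k(x,\cdot)-\pi_m\|_{\rm TV}\le2^{-\ell}\quad\text{for all }k\ge\ell\tau_m.\tag{2}$$

*Proof of Proposition 1.* The density of the product kernel $P$ is the product of the clients' densities, each in its own variables. Hence $C_\infty=\prod_mC_m$.

Let $\|\cdot\|_0$ be the operator norm on mean-zero square-integrable functions. By definition [21], $\nu:=\nu_{ps}=\max_{k\ge1}(1-\|P^k\|_0^2)/k$. For a maximizing $k$ we have $k\nu\le1$, so
$$\|P^j\|_0^2\le(1-k\nu)^{\lfloor j/k\rfloor}\le e^{1-\nu j}.$$
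Restricting to functions of coordinate $m$ gives the same bound for $P_m$, and hence for its adjoint. The density of $P_m(x,\cdot)$ is within $\sqrt{C_m}$ of $1$ in $L^2(\pi_m)$. Therefore
$$\|P_m^{j+1}(x,\cdot)-\pi_m\|_{\rm TV}\le\tfrac12\sqrt{C_me^{1-\nu j}}.$$
Take $j=\lceil(1+\ln(4C_m))/\nu\rceil$ and use $\nu\le1$. ∎

## Appendix B. Comparison with Existing Work

Logarithms are suppressed in the table.

| Result | Setting | Samples per client |
|---|---|---|
| [4] | one chain | $\tau R+\tau R\kappa^2$ |
| MaC-SPIDER (see [5]) | one finite chain, mean-square smooth | $\tau\pi_{\min}^{-1/2}\epsilon^{-3}$ |
| [5] | one chain, Frank–Wolfe gap | $\tau^{5/2}\epsilon^{-3}+\tau^5\epsilon^{-2}$ |
| [1] | $\mathcal F_1$, $\mathcal F_2$ | $R+(\prod_mC_m)R\kappa^2/(\nu_{ps}M)$ |
| Corollary 1 (tight) | $\mathcal E_1\supset\mathcal F_1$ | $R+\tau_{\max}+\bar\tau R\kappa^2/M$ |
| Corollary 2 (tight) | $\mathcal E_2\supset\mathcal F_2$ | $R+\tau_{\max}+\bar\tau(R\kappa+\kappa^2)/M$ |

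## Appendix C. Convergence Analysis

In the *ideal run*, the anchors have laws $\pi_m$, and every head of client $m$ spends a new sample from $\pi_m$. All these samples and all coins are independent.

**Lemma 1.** *The real and ideal runs can be coupled so that they coincide with probability at least $1-1/(8T^3)$.*

*Proof.* Fix $m$ and put $b=\ell\tau_m$. At most $\ell+1+N_1$ samples are candidates for storage, and their times are at least $b$ apart. Applying (2) successively, we can couple them with i.i.d. samples from $\pi_m$, independent of the coins, with failure probability at most $(\ell+1+N_1)2^{-\ell}$.

Which candidate is spent at which time depends only on the coins, and no candidate is spent twice. We thus obtain the ideal run if we supply an extra independent sample whenever a head finds the reserve empty.

Suppose this first happens at time $k_1$. Let $k_0\le k_1$ be the last time at which the reserve was full just before the toss, and put $u=k_1-k_0+1$. Every candidate arriving in $(k_0,k_1]$ was stored, and there are at least $\lfloor(u-1)/b\rfloor\ge u/b-1$ of them. So these $u$ tosses contain at least $\ell+u/b$ heads. For a fixed interval, Markov's inequality applied to $2^{\#\text{heads}}$ bounds the probability of this by
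$$(1+p_m)^u2^{-\ell-u/b}\le2^{-\ell}(\sqrt e/2)^{u/b}\le2^{-\ell}.$$
There are at most $N_1^2$ intervals. The total failure probability over all clients is therefore at most
$$MN_1^2(\ell+3)2^{-\ell}\le MN_1^22^{-\ell/2}\le1/(8T^3),$$
where we used $\ell\ge10\log_2(2MN_1)$ and $T\le N_1$. ∎

Put $e_t=v_t-\nabla F(w_t)$. Let $\mathsf G,\mathsf V,\mathsf E$ be the averages over $t<T$ of $\mathbb E\|\nabla F(w_t)\|^2$, $\mathbb E\|v_t\|^2$ and $\mathbb E\|e_t\|^2$ in the ideal run.

**Lemma 2.** *If $\mathsf V<\infty$ and $\mathsf E\le A+\mathsf V/4$, the real output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le5L\Delta/T+A$.*

*Proof.* Assumption 3 and the identity $2\langle\nabla F(w_t),v_t\rangle=\|\nabla F(w_t)\|^2+\|v_t\|^2-\|e_t\|^2$ give
$$\|\nabla F(w_t)\|^2+\tfrac12\|v_t\|^2\le4L\big(F(w_t)-F(w_{t+1})\big)+\|e_t\|^2.$$
Averaging gives $\mathsf G+\mathsf V/4\le4L\Delta/T+A$.

Assumption 3 also implies $\|\nabla F(w)\|^2\le2L(F(w)-\inf F)$. Bounding $F(w)$ by its quadratic model at $w_0$ then gives
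$$\|\nabla F(w)\|\le\sqrt{2L\Delta}+L\|w-w_0\|.\tag{3}$$
In the ideal run, $\mathbb E\|w_t-w_0\|^2\le T^2\mathsf V/(4L^2)$. So the output is reset to $w_0$ with probability at most $\mathsf V/(8L\Delta)$, and its expected squared gradient is at most $\mathsf G+\mathsf V/4$. By (3), the real output always satisfies $\|\nabla F(\hat w)\|^2\le8L\Delta T^2$. The failure event of Lemma 1 therefore adds at most $L\Delta/T$. ∎

**Lemma 3.** *In Algorithm 2 on $\mathcal E_2$, $\|a_{m,t}-\nabla F_m(w_t)\|\le3s_m(\tilde x_m)$ for all $t$.*

*Proof.* The claim holds for $t=0$. For $t\ge1$ write $s=s_m(\tilde x_m)$, $h=L\|w_t-w_{t-1}\|$ and $D=\|a_{m,t-1}-\nabla F_m(w_t)\|$. Assumption 4 makes $\nabla F_m$ $L$-Lipschitz, so $D\le3s+h$ by induction.

We have $a_{m,t}=(1-\theta)a_{m,t-1}+\theta\nabla f_m(w_t;\tilde x_m)$ for some $\theta\in[0,1]$. The new error is thus at most $D-\theta(D-s)$. This is at most $3s$ if $\theta=1$ or $D\le3s$. Otherwise $\theta\ge2h/(D+s)$ and $(D-s)/(D+s)\ge1/2$, so the error is at most $D-h\le3s$. ∎

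Put $n_t=MK_t/(2\ell\bar\tau)$, $n=MK/(2\ell\bar\tau)$ and $\xi_t(s)=g_t(s)-\nabla F(w_s)$.

**Lemma 4.** *In the ideal run, $\xi_t(t)$ and $\xi_t(t-1)$ have mean zero given the anchors and the earlier rounds. For Algorithm 1, $\mathbb E\|\xi_t(t)\|^2\le2\sigma^2/n_t$. For Algorithm 2,*
$$\mathbb E\|\xi_t(t)\|^2\le\frac{10\sigma^2}{n_t},\qquad\mathbb E\|\xi_t(t)-\xi_t(t-1)\|^2\le\frac9{4n}\mathbb E\|v_{t-1}\|^2.$$

*Proof.* Condition on the anchors and the earlier rounds. For fixed vector-valued functions $\varphi_m$, the quantity
$$\frac1M\sum_m\frac1{K_tp_m}\sum_{x\text{ spent by }m}\varphi_m(x)$$
is a sum of $MK_t$ independent terms. Its mean is $\frac1M\sum_m\mathbb E_{\pi_m}\varphi_m$, and its variance is at most
$$\frac1{M^2K_t}\sum_m\frac{\mathbb E_{\pi_m}\|\varphi_m\|^2}{p_m}.$$
Note that $\frac1{M^2K_t}\sum_mp_m^{-1}=1/n_t$.

Take $\varphi_m=\nabla f_m(w_s;\cdot)-a_{m,s}$. This gives the zero mean, and
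$$\mathbb E_{\pi_m}\|\varphi_m\|^2\le\sigma^2+\|a_{m,s}-\nabla F_m(w_s)\|^2.$$
The last term has expectation at most $\sigma^2$ in Algorithm 1, by Assumption 2. It has expectation at most $9\sigma^2$ in Algorithm 2, by Lemma 3.

For the difference, take $\varphi_m=\nabla f_m(w_t;\cdot)-\nabla f_m(w_{t-1};\cdot)-(a_{m,t}-a_{m,t-1})$. Its $L^2(\pi_m)$ norm is at most $3L\|w_t-w_{t-1}\|=\frac32\|v_{t-1}\|$. ∎

Lemma 4 and (3) show by induction on $t$ that $\mathsf V<\infty$.

*Proof of Theorem 1.* Here $e_t=\xi_t(t)$. Apply Lemma 2 with $A=2\sigma^2/n$. ∎

*Proof of Theorem 2.* For $t\ge1$,
$$e_t=(1-\beta)e_{t-1}+\beta\xi_t(t)+(1-\beta)\big(\xi_t(t)-\xi_t(t-1)\big).$$
By Lemma 4,
$$\mathbb E\|e_t\|^2\le(1-\beta)\mathbb E\|e_{t-1}\|^2+\frac{20\beta^2\sigma^2}n+\frac9{2n}\mathbb E\|v_{t-1}\|^2.$$
Unroll, average over $t$ and use $\beta=18/n$ to get
$$\mathsf E\le\frac{10\sigma^2}{n_0}+\frac{360\sigma^2}{n^2}+\frac{\mathsf V}4.$$
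Lemma 2 completes the proof. ∎

*Proof of Corollaries 1 and 2.* Take $T=\lceil15R\rceil$ and $K_0=\lceil60\ell\bar\tau\kappa^2/M\rceil$. Take $K=K_0$ for Algorithm 1 and $K=\lceil66\ell\bar\tau\kappa/M\rceil$ for Algorithm 2. Every term in the two theorems is then at most $\epsilon^2/3$. The condition on $\ell$ holds for $\ell=\lceil C\log(2MR\kappa\bar\tau)\rceil$, and $N=\ell(\ell+1)\tau_{\max}+N_1$. ∎

*Proof of Proposition 2.* Both algorithms use the server step and output rule of Algorithm 1. Their ideal runs only replace the candidate samples by i.i.d. ones, so the coupling bound and Lemma 2 still apply.

(a) Omit the warm-up and let $K$ be a multiple of $\ell\tau$. Let $v_t$ average the gradients at every $\ell\tau$-th sample of the round, over all clients. Then $\mathsf E\le\ell\tau\sigma^2/(MK)$. Take $K=\ell\tau\lceil2\kappa^2/M\rceil$.

(b) Use a reserve of capacity one and $p_m=q/(\ell\tau_m)$, where $q=1/(4\kappa)\ge1/M$. Let $I_{m,k}$ indicate that the reserve is empty at toss $k$. This event depends only on client $m$'s earlier coins, and it requires a head among the preceding $\ell\tau_m$ tosses. Hence $\mathbb EI_{m,k}\le q$.

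Centre each term of $g_t(t)$ given the preceding time steps. This writes $e_t$ as a sum of martingale differences minus
$$\frac1{MK}\sum_{m,k}I_{m,k}\big(\nabla F_m(w_t)-a_{m,t}\big).$$
As in Lemma 4, the martingale part has second moment at most $2\ell\bar\tau\sigma^2/(qMK)$. By independence of the coins and anchors, the displayed part has second moment at most
$$\max_k\mathbb E\Big(\frac1M\sum_mI_{m,k}s_m(\tilde x_m)\Big)^2\le(q^2+q/M)\sigma^2\le\epsilon^2/8.$$
Take $K=\lceil C\ell\bar\tau\kappa^3/M\rceil$. ∎

## Appendix D. Lower Bounds

Symbols introduced in this appendix are local to it. Fix a smooth nondecreasing $\Psi$ that is $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Put $\Gamma(s)=1-\Psi(s+3)$, which is $1$ for $s\le0$ and $0$ for $s\ge1$. Fix a smooth nondecreasing $\Phi\ge0$ whose derivative has compact support and equals $10$ on $[-1,4]$. Then
$$s-\tfrac12\Phi'(s)\le-1\quad\text{for all }s\le4.\tag{4}$$

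### D.1 Hiding a subspace

Each construction has a length $J$ and gives functions $h_m(\cdot;x)$ on some $\mathbb R^{d_0}$, with $x$ in a finite set. Put $\bar h=\frac1M\sum_m\mathbb E_{\pi_m}h_m$. Let $B=B_0\sqrt J$ and $\mathbb B=\{w:\|w\|\le2B\}$. Here $B_0\ge1$ is a large absolute constant, and the constants $C$ below do not depend on it.

For a linear isometry $U:\mathbb R^{d_0}\to\mathbb R^d$, define
$$h^U(u)=\Gamma(\|u\|/B-1)\,h(U^\top u),\qquad f_m(u;x)=h_m^U(u;x)+\tfrac12\|u\|^2.$$
The initial point is $0$.

Call $h$ *regular* if, on $\mathbb B$, $|h|\le CJ$, $\|\nabla h\|\le C\sqrt J$ and $\nabla h$ is $C$-Lipschitz. The cutoff factor has gradient $O(1/B)$ and Hessian $O(1/B^2)$. So $h^U$ then obeys the same bounds on all of $\mathbb R^d$, with a larger $C$. Likewise, $|h|,\|\nabla h\|\le C$ on $\mathbb B$ implies $\|\nabla h^U\|\le C$.

If $\bar h$ is regular, then $F$ is $C$-smooth and $F(0)-\inf F\le CJ$. For $B_0$ large, also $\|\nabla F(u)\|\ge1$ whenever $\|u\|\ge B$.

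Let $\Pi_V$ be the orthogonal projection onto a subspace $V$. We say that $h$ *respects* $V$ if $h=h\circ\Pi_V$ near every point of $V\cap\mathbb B$.

**Lemma 5.** *Let $\bar h$ be regular. Let $e$ be a unit vector such that*
$$\|\nabla\bar h(w)+w\|\ge1/2\quad\text{whenever }w\in\mathbb B\text{ and }|\langle e,w\rangle|\le1.\tag{5}$$
*Suppose that, with probability at least $1/2$ over the data, there are subspaces $V_{m,t}\perp e$, determined by the data, such that:*

- *$V_{m',t'}\subseteq V_{m,t}$ for all $m,m'$ and $t'<t$;*
- *every $h_m(\cdot;x)$ that client $m$ may evaluate in round $t$ respects $V_{m,t}$.*

*Then for some $d$ and $U$, the algorithm's output $\hat u$ satisfies $\mathbb E\|\nabla F(\hat u)\|^2\ge1/10$.*

*Proof.* There are finitely many data sequences. By compactness, there is $\rho\in(0,1]$ such that each identity $h=h\circ\Pi_V$ in the hypothesis holds on the $\rho$-neighbourhood of $V\cap\mathbb B$.

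Draw $U$ uniformly. Fix the algorithm's coins, and fix data for which the subspaces exist. Consider a surrogate run in which client $m$ in round $t$ is answered using $h_m\circ\Pi_{V_{m,t}}$ in place of $h_m$. By nesting, a query $u$ of that client in that round depends on $U$ only through $U\Pi_{V_{m,t}}$. Given this matrix, $U$ maps each unit vector of $V_{m,t}^\perp$ to a uniform unit vector in a space of dimension at least $d-d_0$. So, conditionally,
$$\mathbb E\,{\rm dist}(U^\top u,V_{m,t})^2\le\frac{d_0\|u\|^2}{d-d_0}.$$
The same holds for the output, with the subspace $\sum_{m,t}V_{m,t}$.

For large $d$, Markov's inequality and a union bound show that, with probability at least $4/5$, this distance is below $\rho$ for all queries and outputs of norm at most $2B$. The cutoff vanishes near longer queries. On this event the surrogate and true runs agree, by induction over the queries.

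Then either $\|\hat u\|\ge B$, or $w=U^\top\hat u$ satisfies the condition in (5) and
$$\|\nabla F(\hat u)\|\ge\|U^\top\nabla F(\hat u)\|=\|\nabla\bar h(w)+w\|.$$
In both cases $\|\nabla F(\hat u)\|\ge1/2$. Averaging gives $\frac12\cdot\frac45\cdot\frac14=\frac1{10}$, so some $U$ attains this bound. ∎

**Rescaling.** For $L'>0$, replace $f_m(u;x)$ by $\frac{16\epsilon^2}{L'}f_m(\frac{L'u}{4\epsilon};x)$. Gradients are multiplied by $4\epsilon$, smoothness constants by $L'$, and values by $16\epsilon^2/L'$. The conclusion of Lemma 5 then rules out $\epsilon$-accuracy. The initial gap is at most $\Delta$ if $J\le cL'\Delta/\epsilon^2$.

Below, $\mathcal M_j$ is the set of clients with the same parity as $j$. It has at least $M/3$ elements.

### D.2 Proof of Theorem 3

In this instance, a sample reveals the next link only if the query uses a certain coordinate. The stream has been hiding that coordinate for about $\tau/2$ steps.

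**The streams.** Let $k=\lfloor(\tau-1)/2\rfloor$. The state $x$ is a sliding window of $2k+1$ i.i.d. uniform letters from $[D]$, where $D\ge2\tau$. Its middle letter $i^*(x)$ is its *key*. This chain is stationary, with uniform law, and it mixes exactly in $2k+1\le\tau$ steps. In particular $C_\infty<\infty$ and $\nu_{ps}\ge1/\tau$.

**The losses.** Link $j\in[J]$ has a coordinate $z_j$ and coordinates $y_{j,m,i}$ for $m\in\mathcal M_j$, $i\in[D]$. Put $Y_{j,m,i}=\sqrt{|\mathcal M_j|D}\,y_{j,m,i}$ and $z_0=4$. For a small $\eta>0$, define
$$A_{j,m,i}=\Psi(z_{j-1})\Phi(Y_{j,m,i})+\Psi(Y_{j,m,i})\Phi(z_j),\qquad\varrho_i(x)=\frac{\mathbf 1[i\notin x]}{D(1-1/D)^{2k+1}},$$
$$Z_j=10z_j\,\Gamma(z_j^2/\eta^2-1)\prod_{j'>j}\prod_{m,i}\Gamma(Y_{j',m,i}-2),$$
$$h_m(w;x)=-\sum_{j:\,m\in\mathcal M_j}\frac M{|\mathcal M_j|}\Big[\sum_i\varrho_iA_{j,m,i}+Z_j\Big(\Psi(Y_{j,m,i^*})-\sum_i\varrho_i\Psi(Y_{j,m,i})\Big)\Big].\tag{6}$$
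Since $\mathbb E\varrho_i=1/D$ and the key is uniform,
$$\bar h=-\sum_j\frac1{|\mathcal M_j|D}\sum_{m\in\mathcal M_j,\,i}A_{j,m,i}.$$

This function is regular. The bounds on its value and gradient hold link by link. Its second derivative in a direction $\dot w$ is at most
$$C\sum_j\Big(\dot z_{j-1}^2+\dot z_j^2+\sum_{m,i}\dot y_{j,m,i}^2\Big)\le C\|\dot w\|^2$$
in absolute value.

**The noise is uniformly bounded.** We have $\sum_i|\varrho_i-1/D|\le C\tau/D$ and $|A_{j,m,i}|+\|\nabla A_{j,m,i}\|\le C\sqrt{MD}$. So the $A$-terms of (6) deviate from their mean by at most $CJ\tau\sqrt{M/D}$, in value and in gradient. Choose $D$ so that this is at most $1$.

The $Z_j$-term has a nonzero $z_j$-derivative only if some $Y$ of link $j$ exceeds $3$ and every $Y$ of a later link is below $3$. This holds for at most one $j$, and the derivative is then at most $C$. The values and $y$-derivatives of these terms tend to zero uniformly as $\eta\to0$. For small $\eta$, the gradient noise of $f_m$ is therefore at most $C$ everywhere.

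**The gradient is large.** Suppose $z_J\le1$, and let $j$ be the first index with $z_j<4$. Then $\Psi(z_{j-1})=1$. Every $A_{j',m,i}$ is nondecreasing in each coordinate.

If at least half of the $Y_{j,m,i}$ are at least $4$, then (4) shows that the $z_j$-coordinate of $\nabla\bar h+w$ is at most $-1$. Otherwise, (4) shows that at least half of its $y_{j,m,i}$-coordinates are at most $-(|\mathcal M_j|D)^{-1/2}$. So (5) holds with $e$ the direction of $z_J$.

**Progress is slow.** Divide the rounds into phases of $H=1+\lfloor(k+1)/K\rfloor$ rounds. Call the first $H-1$ rounds of a phase *early*. They contain at most $k+1$ consecutive samples of each client. So the key of each of these samples lies in the window of all of them.

In phase $j$, let $V_{m,t}$ be spanned by the coordinates of links $1,\dots,j-1$, together with:

- in an early round, all $y_{j,m',i}$ such that $i$ is not a key of client $m'$ during the early rounds of the phase;
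- in the last round, all $y_{j,m',i}$, and also $z_j$ if $m\in\mathcal M_j$.

These subspaces are nested as required. We check that client $m$'s current samples respect $V_{m,t}$. Let $w\in V_{m,t}$.

For a link $j'>j$ owned by $m$, the coordinate $z_{j'-1}$ and all $Y$ of that link vanish at $w$. Its bracket in (6) is therefore zero near $w$. The products in the factors $Z_{j'}$ do not depend, near $w$, on coordinates that vanish at $w$. This settles the links $j'<j$, and also link $j$ in the last round.

In an early round, $Z_j=10z_j$ and $\Psi(Y_{j,m,i^*})=0$ near $w$. Since $\Phi(z_j)=\Phi(0)+10z_j$ there, the bracket of link $j$ equals
$$\sum_{i\notin x}\varrho_i\big[\Psi(z_{j-1})\Phi(Y_{j,m,i})+\Phi(0)\Psi(Y_{j,m,i})\big].$$
This involves neither $z_j$ nor any key coordinate, as required.

Lemma 5 therefore applies whenever $T\le(J-1)H$. Rescale with $L'=cL$ and $J=\lfloor cR\rfloor\ge2$. The noise is then at most $C\epsilon\le\sigma$, so the instance lies in $\mathcal F_1$. Since $KH\ge k+1\ge\tau/2$, accuracy requires $KT>(J-1)\tau/2$. ∎

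### D.3 A chain that consumes one sample per link

Theorem 4 must allow samples to be stored and reused. We build a chain in which each step leaves a small tag that records the samples used so far. A sample that finds itself in the tag does not reveal the next link.

**Lemma 6.** *For every $J\ge1$ there are $D$, $d_0$, a unit vector $e$, and functions $g_0,g_1,\dots,g_D$ on $\mathbb R^{d_0}$ with the following properties. Expectations are over uniform $x\in[D]$.*

*(a) $g_0$ is regular, and $|g_x|,\|\nabla g_x\|\le C$ on $\mathbb B$ for all $x\in[D]$.*

*(b) $\mathbb E\|\nabla g_x^U(u)-\nabla g_x^U(u')\|^2\le C\|u-u'\|^2$ for all $U,u,u'$.*

*(c) $\bar h=-g_0-\mathbb Eg_x$ is regular and satisfies (5).*

*(d) For every $X\subseteq[D]$ with $|X|<J$, there is a subspace $V_X\perp e$ respected by $g_0$ and by all $g_x$ with $x\in X$.*

*Proof.* **Step 1: a chain with one active link.** For $a,b\in\mathbb R^J$, with $a_0=5$, put
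$$\Theta_j(a)=\Psi(a_{j-1})\,\Gamma\Big(\sum_{k\ge j}(a_k-2)_+^2\Big),\qquad G(a,b)=\sum_{j=1}^J\Theta_j(a)\Phi(b_j).$$
If $\Theta_j\ne0$, then $a_k<3$ for all $k\ge j$. So at most one $\Theta_j$ is nonzero at any point. Since $\Theta_j\ge0$, its gradient vanishes wherever it does. Each summand has value, gradient and gradient Lipschitz constant at most $C$. At any two points at most two summands contribute, so the same holds for $G$, with an absolute constant $C_0$.

Fix a smooth nondecreasing $\phi$ that vanishes on $(-\infty,1]$, has compactly supported derivative, and satisfies $\phi'\ge C_0+5$ on $[2,4]$. Let $h^\circ(z)=-\sum_j\phi(z_j)-G(z,z)$. Then
$$\|\nabla h^\circ(z)+z\|\ge1\quad\text{whenever }z_J<2.\tag{7}$$
Indeed, if some $z_k\in[2,4]$, then coordinate $k$ is at most $4-(C_0+5)+C_0=-1$. Otherwise let $j$ be the least index with $z_j,\dots,z_J<2$. Then $z_{j-1}>4$, so $\Theta_j=1$ near $z$, and coordinate $j$ is at most $-1$ by (4).

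**Step 2: tags.** Let $\mathcal S_j$ be the family of $j$-element subsets of $[D]$, where $D\ge J$. Block $j\in[J]$ of $w$ consists of $z_j$ and $(y_S)_{S\in\mathcal S_j}$, with basis vectors $e_j$ and $e_S$. We will choose scales $\eta_j\le1$ and $0<\delta_j\le\eta_j/(4B+2)$. Put
$$c_S=e_{|S|}+\delta_{|S|}e_S,\qquad V_X={\rm span}\{c_S:\emptyset\ne S\subseteq X\},\qquad e=e_J.$$
For $|X|<J$ we have $V_X\perp e$. On $V_X$, $y_S=0$ unless $S\subseteq X$, and $\sum_{S\in\mathcal S_j}y_S=\delta_jz_j$.

For $\eta\in\{\eta_j,1\}$, define a soft maximum over probability vectors $\lambda$ on $\mathcal S_j$:
$$\mu_{j,\eta}(w)=\max_\lambda\Big\{\sum_S\lambda_S\langle c_S,w\rangle-\frac{\eta\delta_j^2}8\|\lambda\|^2\Big\}.$$
The maximizer is the Euclidean projection of the vector $Y_S=4y_S/(\eta\delta_j)$ onto the simplex. Thus $\lambda_S^*=(Y_S-\vartheta)_+$, with a threshold $\vartheta$ that is continuous in $w$. The gradient of $\mu_{j,\eta}$ is $e_j+\delta_j\sum_S\lambda_S^*e_S$, which is $(4/\eta)$-Lipschitz. On $\mathbb B$ we have $|\mu_{j,\eta}-z_j|\le\eta_j/2$.

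Suppose $w\in V_X\cap\mathbb B$ and $\mu_{j,\eta}(w)\ge\eta$. Then $\sum_SY_S=4z_j/\eta\ge2$, which forces $\vartheta>0$. Near $w$, the maximizer is then supported on subsets of $X$, so $\mu_{j,\eta}$ depends only on the projection onto $V_X$. Hence
$$\max(\mu_{j,\eta},\eta)\ \text{ respects }V_X.\tag{8}$$

We define two approximations of $z_j$. With $\psi(s)=\int_0^s\Psi$, let
$$a_j=\mu_{j,1},\qquad r_j(w)=\eta_j\psi\big(\mu_{j,\eta_j}(w)/\eta_j\big)-\eta_j\psi\big(\mu_{j,\eta_j}(-w)/\eta_j\big).$$
By (8), the functions $\phi(a_j)$, $\Theta_j(a)$ and $r_j$ respect every $V_X$. Since $|\psi(s)-s_+|\le4$, we have $|r_j-z_j|\le9\eta_j$ on $\mathbb B$. Also $\|\nabla r_j\|\le4$.

**Step 3: reading a tag.** For $S\in\mathcal S_j$, with $Y,\vartheta,\lambda^*$ those of $a_j$, put
$$\gamma_S=4\delta_j^{-2}\big(\langle c_S,w\rangle-a_j\big)=Y_S-\vartheta-\tfrac12\|\lambda^*\|^2,$$
$$q_S=\Psi(2^{J+2}\gamma_S),\qquad Q_j=\sum_{S\in\mathcal S_j}q_S,\qquad\omega_S=q_S\,\Psi(8Q_j)/Q_j.$$
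Set $\omega_S=0$ where $Q_j=0$, and set $\omega_\emptyset=1$. The weights $\omega_S$ at each level sum to at most $1$. They have two further properties.

*Sparsity.* Since $\gamma_S\le\lambda_S^*$, the functions $q_S$ and $\omega_S$ vanish near $w$ unless $\lambda_S^*(w)>2^{-J-1}$. So at most $2^{J+1}$ sets per level are active near any point. It follows that the gradient of $\omega_S$, and the Lipschitz constant of that gradient, are bounded in terms of $J$ and $\delta_j$ alone.

*Locality.* Let $w\in V_X\cap\mathbb B$ with $a_j(w)\ge1$. Then $\lambda^*$ is supported on the at most $2^{J-1}$ subsets of $X$. Its largest entry has $\gamma_S\ge\lambda_S^*/2\ge2^{-J}$, so $Q_j(w)\ge1$. Hence near $w$ the weights at level $j$ sum to $1$, vanish unless $S\subseteq X$, and depend only on the projection onto $V_X$.

**Step 4: the sample functions.** For $x\in[D]$, with sums over $S\in\mathcal S_{j-1}$, define
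$$\tilde b_j^x=z_j+\delta_j\sum_{S\not\ni x}\omega_S\,y_{S\cup\{x\}},\qquad b_j^x=\tilde b_j^x+(r_j-z_j)\sum_{S\ni x}\omega_S,$$
$$g_0=\sum_j\phi(a_j),\qquad g_x=G(a,b^x),\qquad\tilde g_x=G(a,\tilde b^x).$$

To prove (d), let $x\in X$ and $w\in V_X\cap\mathbb B$. If $a_{j-1}(w)<1$, then $\Theta_j(a)$ vanishes near $w$. Otherwise locality, which is trivial for $j=1$, gives near $w$
$$b_j^x=\sum_{S\subseteq X,\,S\not\ni x}\omega_S\langle c_{S\cup\{x\}},\cdot\rangle+r_j\sum_{S\subseteq X,\,S\ni x}\omega_S.$$
Every factor here depends only on the projection onto $V_X$. Together with Step 2, this proves (d).

**Step 5: choosing the scales.** Let $\xi=c/\sqrt J$ with $c$ small. Choose $\eta_1,\delta_1,\eta_2,\delta_2,\dots$ in this order. Take each at most $\xi$ and small enough in terms of $J$, $B$ and its predecessors. By sparsity we can ensure the following on $\mathbb B$, for every $D$:

- $\tilde b_j^x-z_j$ has value, gradient and gradient Lipschitz constant at most $\xi$, because it carries the factor $\delta_j$;
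- $\|\nabla b_j^x\|\le8$, because the gradients of the weights are multiplied by $|r_j-z_j|\le9\eta_j$;
- $\nabla g_x$ is $\Lambda$-Lipschitz, for some $\Lambda$ that does not depend on $D$.

The $a_j$ depend on disjoint blocks. So the Jacobian of $a$ has norm at most $2$ and is $4$-Lipschitz, and $g_0$ is regular. The vector $\nabla_bG$ has at most one nonzero entry, so $\|\nabla g_x\|\le C$. This proves (a).

The Jacobian of $\tilde b^x$ has norm at most $2$ and is $1$-Lipschitz, so $\nabla\tilde g_x$ is $C$-Lipschitz. By sparsity, at any given point we have $g_x=\tilde g_x$ nearby for all but $J^22^{J+1}$ values of $x$. For any pair $u,u'$, the left side of (b) is therefore at most
$$C\Big(1+\frac{J^22^{J+2}(1+\Lambda)^2}D\Big)\|u-u'\|^2.$$
This proves (b) for large $D$. The same argument on $\mathbb B$ shows that $\bar h$ is regular.

Finally, $a$ and $\tilde b^x$ are within $\sqrt J\xi$ of $z$, in value and in Jacobian. Hence, on $\mathbb B$,
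$$\|\nabla\bar h-\nabla h^\circ\|\le C\sqrt J\xi+CJ^22^{J+1}/D\le1/2$$
for small $c$ and large $D$. With (7), this proves (c). ∎

### D.4 Proof of Theorem 4

It suffices to prove each term separately.

**The terms $\bar\tau R\kappa^2/M$ and $\bar\tau R\kappa/M$.** Put
$$\kappa_0=c\kappa,\qquad\alpha_m=\tau_m/\bar\tau,\qquad\theta_m=\alpha_m^2/\kappa_0^2.$$
The hypothesis on $\kappa$ ensures $\theta_m\le1$ and $\kappa_0\ge1$.

The state space is $\{0\}\cup[D]$. The law $\pi_m$ puts mass $1-\theta_m$ on $0$ and spreads the rest uniformly. The chain starts at $0$. At each step it is redrawn from $\pi_m$ with probability $\min(1,2/\tau_m)$, and otherwise it stays put. Assumption 1 holds because $e^{-2}<1/4$.

With the functions of Lemma 6, set
$$W_m(x)=\mathbf 1[x\ne0]\,\alpha_m/\theta_m,\qquad h_m(\cdot;x)=-g_0-W_m(x)g_x.$$
Then $\mathbb E_{\pi_m}W_m=\alpha_m$ and $\mathbb E_{\pi_m}W_m^2=\kappa_0^2$. The $\alpha_m$ average to $1$, so $\bar h$ is the function in Lemma 6(c). By (a), the noise has envelope $C(W_m+\alpha_m)$, whose second moment is at most $C\kappa_0^2$. By (b), Assumption 4 holds with constant $C\kappa_0$.

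Let $X$ be the set of nonzero states seen by any client in $N$ steps. Then
$$\mathbb E|X|\le\sum_m\frac{2N\theta_m}{\tau_m}=\frac{2NM}{\bar\tau\kappa_0^2}.\tag{9}$$
If $N\le J\bar\tau\kappa_0^2/(4M)$, then $|X|<J$ with probability at least $1/2$. Lemma 5 then applies with $V_{m,t}=V_X$.

After rescaling, Assumption 2 holds by the choice of $\kappa_0$. For $\mathcal E_1$, take $L'=cL$ and $J=\lfloor cR\rfloor$. For $\mathcal E_2$, take $L'=cL/\kappa_0$ and $J=\lfloor cR/\kappa\rfloor$. If the latter is zero, then $R\kappa=O(\kappa^2)$ and the next bound suffices.

**The term $\bar\tau\kappa^2/M$.** Use the same streams in dimension one, with
$$f_m(w;x)=\tfrac L2w^2\pm2\epsilon W_m(x)w.$$
Both signs give instances of $\mathcal E_2$. If $N\le\bar\tau\kappa_0^2/(4M)$, then by (9) we have $X=\emptyset$ with probability at least $1/2$. On that event the two signs are indistinguishable. At every $w$, the average of $|F'(w)|^2$ over the two signs is at least $4\epsilon^2$. So one sign has expected squared gradient at least $2\epsilon^2$.

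**The term $\tau_{\max}$.** Repeat the last argument with $\theta_m=1$ and $\alpha_m=M$ for one slowest client, and $W_m=0$ for all others. The noise vanishes $\pi_m$-almost surely. The slow client leaves state $0$ within $N$ steps with probability at most $2N/\tau_{\max}$. Hence $N>\tau_{\max}/4$ is necessary.

**Rounds.** Following [17, 18], take the noiseless functions
$$h_m(z)=-\sum_{j:\,m\in\mathcal M_j}\frac M{|\mathcal M_j|}\Psi(z_{j-1})\Phi(z_j),\qquad z_0=4.$$
Each is regular. Condition (5) holds with $e=e_J$, by (4) at the first index with $z_j<4$. In the $j$-th round, let client $m$'s subspace be spanned by $e_1,\dots,e_{j-1}$, together with $e_j$ if $m\in\mathcal M_j$. Then $h_m$ respects it, so Lemma 5 applies if $T<J$. Rescaling with $L'=cL$ and $J=\lfloor cR\rfloor$ gives an instance of $\mathcal E_2$. Thus $N\ge T\ge cR$. ∎

## Appendix E. Limitations

**Logarithms and warm-up.** The upper and lower bounds differ by logarithmic factors. When $C_\infty$ is a small constant, (1) can be better than Theorem 1 by the factor $\ell$ and the warm-up.

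**Scope of the lower bounds.** The upper bounds hold on $\mathcal F_1$ and $\mathcal F_2$, but Theorem 4 uses the larger classes $\mathcal E_1$ and $\mathcal E_2$. We do not claim that the rates are optimal under uniformly bounded noise. Theorem 3 holds within $\mathcal F_1$, and its analogue for $\mathcal F_2$ is left open. The main hard instances have very high dimension, so they constrain only dimension-free guarantees.

**Practical use.** The algorithms need upper bounds on the mixing times, and we have not tested them experimentally.
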